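# Learning without Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal gains nothing from commitment if the agent has finitely many strategies and her value function is continuous (Hancart, 2025). I show that the same condition makes equilibrium learnable. With ties broken in the principal's favour, fictitious play converges to the set of equilibria if her payoff is strictly concave, and in finite games for generic costs. In these games every locally optimal mechanism is stable, and in the finite ones no other mechanism is. The classical theorems for zero-sum games and two-player common-interest games are special cases. In finite games without redundant strategies, continuity is also necessary, up to strategic equivalence, if convergence is to survive restrictions on mechanisms and the addition of an adversarial type. In strictly concave evidence games with a small bias towards truth, learning from any initial beliefs gives the principal her commitment payoff, up to a loss that vanishes with the bias.

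## 1 Introduction

In many mechanism design problems, the game without commitment has an equilibrium that gives the principal the payoff of her optimal mechanism (Glazer and Rubinstein, 2004, 2006; Sher, 2011; Hart et al., 2017; Ben-Porath et al., 2019, 2023). This equilibrium is often mixed and often one of many, and these results do not say that the players will find it. If they cannot, commitment is still useful as a way of getting there. This note asks whether myopic players reach an equilibrium, and which one.

The setting is as follows. A principal chooses a mechanism $\alpha\in A$, and an agent chooses a distribution $\sigma$ over a finite set $S$. Their payoffs are $v(\alpha,\sigma)$ and $u(\alpha,\sigma)$. If $BR(\alpha)$ is the set of best replies of the agent, committing to $\alpha$ is worth
$$V(\alpha)=\max_{\sigma\in BR(\alpha)}v(\alpha,\sigma).$$
Building on Ben-Porath et al. (2023) and Lipnowski (2020), Hancart (2025) shows that if $v$ is concave in $\alpha$ and $V$ is continuous, some Nash equilibrium gives the principal $V^*=\max V$. I study fictitious play (Brown, 1951), in which nobody commits and each player best-replies to the average of the other's past play. In general games this process can cycle forever (Shapley, 1964).

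I consider finite games and games in which $v$ is strictly concave in $\alpha$. The agent breaks ties as in the definition of $V$. The main result, Proposition 1, is that if $V$ is continuous, then in the limit the principal's average mechanism is a best reply and earns what she would get by committing to it. If the game is also *regular*, fictitious play converges to the set of equilibria. Strictly concave games are always regular, and finite games are regular for generic linear costs of the principal.

Three further results follow.

- In regular games with continuous $V$, every local maximiser of $V$ is stable under learning. In the finite ones, no other mechanism is (Proposition 2). So learning selects the local solutions of the commitment problem.
- In finite games without redundant strategies, continuity cannot be weakened, except by strategic equivalence, if convergence is to survive restrictions on the mechanisms and the addition of an adversarial type (Proposition 3).
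- In strictly concave evidence games with a small bias towards truth, the principal's long-run payoff is at least $V^*$ minus a term proportional to the bias, whatever the initial beliefs (Proposition 4).

The best-known convergence theorems for fictitious play concern zero-sum games (Robinson, 1951), common-interest games (Monderer and Shapley, 1996) and non-degenerate $2\times n$ games (Berger, 2005). They have different proofs. Proposition 1 contains the first, the two-player case of the second, and the third for generic payoffs. Zero-sum games have a concave $V$ and common-interest games have a convex $V$. Proposition 1 shows that the shape of $V$ does not matter as long as it has no jumps. It therefore covers games in which some types of the agent share the principal's objective and others oppose it, as is typical with evidence.

Chen et al. (2022) also study mixtures of cooperation and conflict. The games in their global convergence theorem are themselves strategically equivalent to zero-sum or common-interest games, or have a dominant strategy. Results based on order properties, such as those of Berger (2007), are not implied by mine.

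## 2 Results

Let $A\subset\mathbb R^d$ be non-empty, compact and convex, and let $\Sigma=\Delta(S)$. The functions $u(\cdot,s)$ and $v(\cdot,s)$ are continuous and are extended linearly to $\Sigma$. Throughout, the game is of one of two kinds.

- It is **finite** if $A$ is a polytope and $u(\cdot,s)$ and $v(\cdot,s)$ are affine. I write $q_s$ and $p_s$ for their respective gradients, and $p_\sigma=\sum_s\sigma_sp_s$. This includes all bimatrix games.
- It is **strictly concave** if each $v(\cdot,s)$ is strictly concave.

Let $U(\alpha)=\max_\sigma u(\alpha,\sigma)$ and $W(\sigma)=\max_\alpha v(\alpha,\sigma)$, and let $B(\sigma)$ be the set of the principal's best replies. Let $S(\alpha)$ be the set of pure best replies to $\alpha$ that give her $V(\alpha)$, and put $G(\alpha)=\Delta(S(\alpha))$.

A **fictitious play** starts at some date $n_0\ge1$ from arbitrary beliefs. The beliefs $z_n=(\alpha_n,\sigma_n)\in A\times\Sigma$ evolve according to
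$$(n+1)z_{n+1}=nz_n+(a_{n+1},b_{n+1}),$$
where the play $(a_{n+1},b_{n+1})\in A\times\Sigma$ satisfies, for some errors $\epsilon_n\to0$,
$$v(a_{n+1},\sigma_n)\ge W(\sigma_n)-\epsilon_n,\qquad u(\alpha_n,b_{n+1})\ge U(\alpha_n)-\epsilon_n,\qquad v(\alpha_n,b_{n+1})\ge V(\alpha_n)-\epsilon_n.\tag{1}$$
It is **exact** if the errors are zero. The agent replies to the average mechanism. When $u$ is affine in $\alpha$, this is the same as replying to the empirical distribution of mechanisms.

The last inequality in (1) is the tie-breaking rule. Adapting a term of Ben-Porath et al. (2023), call a game **aligned** if $v(\alpha,\sigma)=V(\alpha)$ for every $\alpha$ and every $\sigma\in BR(\alpha)$. In an aligned game $V$ is continuous, because $BR$ has a closed graph. By compactness, the last inequality then follows from the second, with other vanishing errors, so ties can be broken in any way.

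Vanishing errors are allowed as in Leslie and Collins (2006). In aligned finite games they cover, for instance, exponential weights applied to expected payoffs, with learning rates $\gamma_n$ such that $n\gamma_n\to\infty$.

In a finite game, let $F(\alpha)$ be the smallest face of $A$ that contains $\alpha$. In a strictly concave game, let $F(\alpha)=A$. A mechanism $\alpha$ is **critical** if it maximises $v(\cdot,\sigma)$ on $F(\alpha)$ for some $\sigma\in G(\alpha)$. In that case $V(\alpha)$ is a **critical value**. The game is **regular** if it has finitely many critical mechanisms.

**Lemma 1.** *There are finitely many critical values. Strictly concave games are regular. A finite game in which $v$ is replaced by $v-\psi\cdot\alpha$ is regular for every cost vector $\psi\in\mathbb R^d$ outside a finite union of hyperplanes.*

*Proof.* Let $\alpha$ be critical, let $\sigma$ be as in the definition, and let $T$ be the support of $\sigma$. Since $v(\alpha,s)=V(\alpha)$ for all $s\in T$, the pair $(\alpha,\sigma)$ is a saddle point of $v$ on $F(\alpha)\times\Delta(T)$. So $V(\alpha)$ is the value of one of finitely many zero-sum games. In a strictly concave game, $\alpha$ is the unique maximiser of $\min_{s\in T}v(\cdot,s)$, so it is determined by $T$.

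In a finite game, take a face $F$ and a non-empty $T\subseteq S$. Let $L(F,T)$ be the space of vectors $e$ parallel to $F$ for which $p_s\cdot e$ is the same for all $s\in T$. Whenever $L(F,T)\ne\{0\}$, fix a non-zero $e$ in it and exclude the hyperplane $\{\psi:\psi\cdot e=p_s\cdot e\}$, where $s\in T$.

Suppose that, with cost $\psi$, two critical mechanisms have the same $(F,T)$. Their difference is in $L(F,T)$, so some $e$ was fixed for this pair. An affine function maximised in the relative interior of $F$ is constant on $F$. Hence $\psi\cdot e=p_\sigma\cdot e=p_s\cdot e$, and $\psi$ was excluded. ∎

Subtracting a cost does not affect the continuity of $V$.

**Proposition 1.** *Suppose the game is finite or strictly concave and $V$ is continuous. Along every fictitious play:*

*(i) $V(\alpha_n)$, $W(\sigma_n)$ and $v(\alpha_n,\sigma_n)$ converge to the same limit.*

*(ii) If the game is regular, $\alpha_n$ converges to a critical mechanism $\alpha_\infty$. Every limit point of $z_n$ is a Nash equilibrium in which the principal gets $V(\alpha_\infty)$.*

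*(iii) If the game is strictly concave, then also $a_n\to\alpha_\infty$ and $v(a_n,b_n)\to V(\alpha_\infty)$.*

The proof uses the function
$$\Phi(\alpha,\sigma)=v(\alpha,\sigma)-2\big(W(\sigma)-V(\alpha)\big)^+ .$$
It satisfies $\Phi=V-R$, where
$$R=(W-v)+|W-V|\ge0 .$$

Here is the idea. In continuous time, $tW$ grows at the rate of the principal's current payoff. This identity is classical (Monderer et al., 1997; Harris, 1998; Hofbauer and Sorin, 2006). When $V$ has no jumps, $tV$ grows at least as fast, by a chain rule of the kind studied by Bolte and Pauwels (2021). So any excess of $W$ over $V$ dies out. Once it has, the agent's adjustments cannot hurt the principal, and $v$ rises. The two steps resemble the use of energy and virial identities in mechanics (McGehee, 1974). The passage to discrete time follows the method of Benaïm et al. (2005), and I give it in full.

Assume from now until the end of the proof that $V$ is continuous. A **path** is a function $z=(\alpha,\sigma):[1,\infty)\to A\times\Sigma$ such that
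$$tz(t)=z(1)+\int_1^t\big(a(r),b(r)\big)\,dr,\qquad a(r)\in B(\sigma(r)),\quad b(r)\in G(\alpha(r))\ \text{ for a.e. } r.$$

**Lemma 2.** *Along any path, for $t<t'$,*
$$\Phi(z(t'))-\Phi(z(t))\ge\int_t^{t'}\frac{R(z(r))}{r}\,dr .$$
*If $\Phi$ equals a constant $c$ along a path, then $R=0$ along it, $\alpha(t)$ is critical for almost every $t$, and $c$ is a critical value.*

*Proof.* Call a continuous function *almost increasing* if, on each bounded interval, it becomes non-decreasing after adding a linear function. Such a function is differentiable a.e., and its increments are at least the integral of its derivative. The class is closed under sums and under multiplication by non-negative locally Lipschitz functions. Write $V$, $W$ and $\pi$ for $V(\alpha(t))$, $W(\sigma(t))$ and $v(\alpha(t),\sigma(t))$, and let $g=W-V$.

*Step 1: the growth of $tW$.* The function $tW$ is locally Lipschitz. For a.e. $t$, the function $r\mapsto rW(\sigma(r))-rv(a(t),\sigma(r))$ is non-negative, vanishes at $r=t$ and is differentiable there. Hence
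$$(tW)'=v(a,b)\quad\text{a.e.}\tag{2}$$

*Step 2: the growth of $tV$.* Let $\varphi_s(t)=tv(\alpha(t),s)$. By Jensen's inequality,
$$\varphi_s(t')\ge\varphi_s(t)+\int_t^{t'}v(a(r),s)\,dr .$$
So $\varphi_s+Kt$ is non-decreasing for $K=\max|v|$, and $\varphi_s'\ge v(a,s)$ a.e.

The function $\varphi=tV$ is continuous and equals one of the $\varphi_s$ at each date. Any sequence $t_j\downarrow t$ has a subsequence on which $\varphi=\varphi_s$ for a single $s$. By continuity, $\varphi(t)=\varphi_s(t)$ as well. So the lower right Dini derivative of $\varphi$ is everywhere at least $-K$, and $\varphi+Kt$ is non-decreasing.

We have $\varphi'=\varphi_s'$ at almost every point of $\{\varphi=\varphi_s\}$, because only countably many points of this set are isolated. Since $b(t)\in G(\alpha(t))$, every $s$ in the support of $b(t)$ has $\varphi_s(t)=\varphi(t)$. Averaging over these $s$ gives
$$(tV)'\ge v(a,b)\quad\text{a.e.}\tag{3}$$
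By (2) and (3), $tg$ is non-increasing, and therefore so is $tg^+$. It follows that $g^+$ is non-increasing and that $t(g^+)'\le-g^+$ a.e.

*Step 3: the growth of $\pi$.* Since $t^2\pi=\sum_s(t\sigma_s)\varphi_s$, the function $\pi$ is almost increasing, and a.e.
$$(t^2\pi)'=\sum_sb_s\varphi_s+\sum_st\sigma_s\varphi_s'\ \ge\ tv(\alpha,b)+tv(a,\sigma)=tV+tW .$$
Thus $t\pi'\ge2(W-\pi)-g$. So $\Phi=\pi-2g^+$ is almost increasing, and a.e.
$$t\Phi'\ge2(W-\pi)-g+2g^+=2(W-\pi)+|g|\ge R .$$
This proves the inequality.

*Step 4: constant paths.* If $\Phi\equiv c$, the inequality and the continuity of $R$ give $R\equiv0$. That is, $V=W=\pi=c$, and in particular $\alpha(t)\in B(\sigma(t))$ for all $t$.

In a strictly concave game, best replies of the principal are unique. So $a=\alpha$ a.e., and $\alpha$ is constant. Then any limit point $\bar\sigma$ of $\sigma(t)$ lies in $G(\alpha)$ and has $\alpha\in B(\bar\sigma)$. So $\alpha$ is critical.

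In a finite game, $F(\alpha(t))$ can only grow with $t$, because for $t'>t$ the point $\alpha(t')$ is a convex combination with positive weight on $\alpha(t)$. So $[1,\infty)$ splits into finitely many intervals on each of which this face is a fixed $F$. On such an interval, $v(\cdot,\sigma(t))$ is maximised in the relative interior of $F$. Hence $tv(x,\sigma(t))=tc$ for all $x\in F$. Differentiating at the vertices of $F$ shows that $v(\cdot,b(t))$ is constant on $F$ for a.e. $t$. As $b(t)\in G(\alpha(t))$, the mechanism $\alpha(t)$ is critical.

In both cases $c=V(\alpha(t))$ is a critical value. ∎

**Lemma 3.** *Let $z^k$ be fictitious plays, and let $n_k\to\infty$ be dates such that the errors of $z^k$ from $n_k$ on tend to zero uniformly as $k\to\infty$. Then a subsequence of the functions $z^k(t)=z^k_{\lfloor n_kt\rfloor}$ converges to a path, uniformly on bounded intervals.*

*Proof.* Let $(a^k,b^k)(t)$ be the play at date $\lfloor n_kt\rfloor+1$. Then
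$$tz^k(t)=z^k(1)+\int_1^t(a^k,b^k)\,dr+O(1/n_k).$$
Take a subsequence along which $z^k(1)$ converges and $(a^k,b^k)$ converges weakly in $L^2[1,\tau]$ for every $\tau$. The limit $(a,b)$ takes values in $A\times\Sigma$. The functions $z^k$ converge locally uniformly to some $z=(\alpha,\sigma)$ that satisfies the integral equation of a path.

By (1) and uniform continuity, $\liminf_k\int_1^\tau v(a^k,\sigma)\ge\int_1^\tau W(\sigma)$. The integral on the left is a concave and norm-continuous function of $a^k$, so it is weakly upper semicontinuous. Hence $\int_1^\tau v(a,\sigma)\ge\int_1^\tau W(\sigma)$, and $a\in B(\sigma)$ a.e.

In the same way, $\int_1^\tau u(\alpha,b)\ge\int_1^\tau U(\alpha)$. So $b\in BR(\alpha)$ and $v(\alpha,b)\le V(\alpha)$ a.e. Finally, $\int_1^\tau v(\alpha,b)\ge\int_1^\tau V(\alpha)$ because $V$ is continuous. So $b\in G(\alpha)$ a.e. ∎

**Lemma 4.** *Suppose $c$ is not a critical value, and let $\delta>0$. There are $N$ and $\epsilon>0$ with the following property. If a fictitious play has $\Phi(z_n)\ge c$ at some date $n\ge N$, and its errors are at most $\epsilon$ from then on, then $\Phi(z_{n'})>c-\delta$ for all $n'\ge n$.*

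*Proof.* Suppose not. Then there are fictitious plays $z^k$ and dates $k\le n_k<n_k'$, with errors at most $1/k$ from $n_k$ on, such that $\Phi\ge c$ at $n_k$ and $\Phi\le c-\delta$ at $n_k'$. We can take $n_k$ to be the last date before $n_k'$ at which $\Phi\ge c$. Beliefs move by $O(1/n)$ per period, so $\Phi(z^k_{n_k})\to c$.

Pass to a subsequence such that $z^k(\cdot)$ converges to a path $z$ and $n_k'/n_k\to\tau\in[1,\infty]$. Then $\Phi(z(1))=c$. If $\tau<\infty$, then $\Phi(z(\tau))\le c-\delta$, which contradicts Lemma 2. If $\tau=\infty$, then $\Phi(z(t))\le c$ for all $t$. By Lemma 2, $\Phi$ is constant along $z$ and $c$ is a critical value, again a contradiction. ∎

*Proof of Proposition 1.* Suppose $\liminf\Phi(z_n)<\limsup\Phi(z_n)$. By Lemma 1, we can choose a non-critical $c$ and $\delta>0$ such that $c$ and $c-\delta$ both lie strictly between these numbers. This contradicts Lemma 4. So $\Phi(z_n)$ converges.

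By Lemma 3, every limit point of $z_n$ is then the starting point of a path on which $\Phi$ is constant. By Lemma 2, $R=0$ at that point. So $R(z_n)\to0$, which gives (i).

Now let the game be regular. On each of these paths, $\alpha(t)$ is continuous and belongs to the finite set of critical mechanisms for a.e. $t$. So $\alpha(1)$ is critical. The sequence $\alpha_n$ thus has finitely many limit points and vanishing steps, so it converges to a critical mechanism $\alpha_\infty$.

By (1), all limit points of $b_n$ lie in $G(\alpha_\infty)$. This set is closed and convex, so it contains every limit point $\sigma$ of the averages $\sigma_n$. Since $R(\alpha_\infty,\sigma)=0$, we also have $\alpha_\infty\in B(\sigma)$. This gives (ii).

In a strictly concave game, every limit point $(a,\sigma)$ of $(a_{n+1},\sigma_n)$ satisfies $a\in B(\sigma)=\{\alpha_\infty\}$. As the limit points of $b_n$ lie in $G(\alpha_\infty)$, (iii) follows. ∎

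If $u=-v$ or $u=v$, the game is aligned, and the agent's gain from deviating at $z_n$ is $|V(\alpha_n)-v(z_n)|$. Part (i) then says that both players' gains from deviating vanish, with no need for regularity. These are the theorems of Robinson (1951) and, for two players, Monderer and Shapley (1996).

Adding a term $f(s)$ to $v$ changes nobody's best replies. In a generic $2\times n$ game, $A$ is an interval, and $f$ can be chosen to remove the jumps of $V$ one after another. The resulting game is aligned and regular. So part (ii) gives the theorem of Berger (2005) for generic payoffs.

Regularity cannot simply be dropped from (ii), for a reason familiar from Monderer and Sela (1996). Take $A=[-1,1]$, $S=\{-1,1\}$, $u=s\alpha$ and $v\equiv0$. The principal can play $1$ until a date $n$ at which both averages are close to $1$, and then play $-1$ until date $3n$. The averages are then close to $(-1/3,1/3)$, where the agent is not best-replying. She can repeat this forever.

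I now turn to the question of which mechanisms are learned. Let
$$Z(\alpha)=\{(\alpha,\sigma):\sigma\in G(\alpha),\ \alpha\in B(\sigma)\}$$
be the set of equilibria in which the principal plays $\alpha$ and gets $V(\alpha)$. Call $\alpha$ **stable** if $Z(\alpha)$ is non-empty and has a neighbourhood such that $\alpha_n\to\alpha$ along every exact fictitious play that starts in it at a sufficiently late date. A late start means that the initial beliefs carry a large weight.

**Proposition 2.** *Suppose the game is regular and $V$ is continuous. Then every local maximiser of $V$, and in particular every optimal mechanism, is stable. If the game is finite, every stable mechanism is a local maximiser of $V$.*

*Proof.* Continuity of $V$ and finiteness of $S$ imply that $S(\alpha)\subseteq S(\alpha^*)$ for all $\alpha$ near any given $\alpha^*$.

*Local maximisers are stable.* Let $\alpha^*$ be a local maximiser. The first step is a local version of the result of Hancart (2025). The concave function $\min_{s\in S(\alpha^*)}v(\cdot,s)$ is at most $V$ near $\alpha^*$ and equals $V$ at $\alpha^*$. So $\alpha^*$ maximises it locally, hence globally. The minimax theorem gives $\sigma\in G(\alpha^*)$ with $W(\sigma)=V(\alpha^*)$. Thus $Z(\alpha^*)\ne\emptyset$, and every local maximiser is critical.

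Choose $r>0$ such that, within distance $3r$ of $\alpha^*$, the mechanism $\alpha^*$ maximises $V$ and is the only critical one. Another mechanism within distance $2r$ with the same value would be a local maximiser, hence critical. So for some $\delta>0$, we have $V\le V(\alpha^*)-2\delta$ on the shell $r\le|\alpha-\alpha^*|\le2r$.

Choose a non-critical $c\in(V(\alpha^*)-\delta,V(\alpha^*))$. Since $\Phi=V(\alpha^*)$ on $Z(\alpha^*)$, the set $\{\Phi>c,\ |\alpha-\alpha^*|<r\}$ is a neighbourhood of $Z(\alpha^*)$. An exact fictitious play that starts in it late enough has steps shorter than $r$. By Lemma 4, it also has
$$V(\alpha_n)\ge\Phi(z_n)>V(\alpha^*)-2\delta$$
at all dates. So it never enters or crosses the shell. The limit of $\alpha_n$ is critical by Proposition 1, so it is $\alpha^*$.

*In finite games, nothing else is stable.* Suppose $Z(\alpha^*)$ contains some $(\alpha^*,\sigma^0)$ but $\alpha^*$ is not a local maximiser. Translate so that $\alpha^*=0$. Put $c=V(0)$, $T=S(0)$ and $\ell(e)=\min_{s\in T}p_s\cdot e$. Let $O$ be a convex neighbourhood of $0$ in $A$ on which $S(\alpha)\subseteq T$.

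On $O$ we have $V(\alpha)=c+p_s\cdot\alpha$, where $s$ maximises $(q_s\cdot\alpha,\,p_s\cdot\alpha)$ lexicographically over $T$. Along any segment in $O$, $V$ is continuous and piecewise affine, with slopes given by the $p_s$, $s\in T$. Hence, for $x,y\in O$ and $\lambda\in(0,1]$,
$$V(\lambda x)-c=\lambda\big(V(x)-c\big),\qquad V(y)-V(x)\ge\ell(y-x).\tag{4}$$

Fix $x\in O$ with $V(x)>c$, and let $C$ be the polyhedral cone generated by $A$. Consider the linear programme $\max_{y\in C}\ell(y-x)$. Its value is at least $0$, since $x\in C$. Its value is at most $-p_{\sigma^0}\cdot x$, since $p_{\sigma^0}\cdot y\le0$ on $C$. So it has a solution $y$. By duality, there is $\sigma^*\in\Delta(T)$ such that $y$ maximises $p_{\sigma^*}\cdot y'$ over $y'\in C$. Because $C$ is a cone, this maximum is $0$.

It follows that $(0,\sigma^*)\in Z(0)$. For small $\lambda>0$, it also follows, using (4), that
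$$v(\lambda y,\sigma^*)=W(\sigma^*)=c,\qquad V(\lambda y)\ge V(\lambda x)+\lambda\ell(y-x)>c .$$
So $\Phi=c$ and $R>0$ at $\bar z=(\lambda y,\sigma^*)$.

Start an exact fictitious play from $\bar z$ at each date $k$. By Lemma 3, a subsequence converges to a path $z$ from $\bar z$. By Lemma 2, $\Phi(z(2))>c$. Choose a non-critical $c'$ and $\delta>0$ with $c<c'-\delta<c'<\Phi(z(2))$. For large $k$ in the subsequence, Lemma 4 gives $V(\alpha^k_n)>c'-\delta$ for all $n\ge2k$. So $\alpha_n^k$ does not converge to $0$. As $\lambda$ is arbitrarily small, $0$ is not stable. ∎

The proof shows that $\max\Phi=V^*$. The function that learning climbs therefore has the commitment payoff as its maximum. Learning need not reach this maximum, since lower local maxima are stable too. Section 4 gives a class of games in which it comes close from every starting point.

## 3 Necessity of continuity

Fictitious play can converge in a particular game for reasons unrelated to $V$, such as dominance. I show that continuity is the exact condition for convergence to survive some simple changes to the problem.

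Take a finite game. A **variant** of it is given by a polytope $A'\subseteq A$ of permitted mechanisms, a probability $\rho\in(0,1)$, a finite set $S'$, and a function $w:A'\times S'\to\mathbb R$ that is affine in $\alpha$. With probability $\rho$, the agent is an adversary who plays the zero-sum game $w$ against the principal. So the agent chooses $(s,s')\in S\times S'$. Given a cost $\psi$, the payoffs of the principal and the agent are
$$(1-\rho)v(\alpha,s)+\rho w(\alpha,s')-\psi\cdot\alpha\qquad\text{and}\qquad(1-\rho)u(\alpha,s)-\rho w(\alpha,s').$$

The game has **no redundant strategies** if each $s\in S$ is the unique best reply to some mechanism.

**Proposition 3.** *In a finite game with no redundant strategies, the following are equivalent.*

*(a) For some $f:S\to\mathbb R$, the game with payoffs $v(\alpha,s)+f(s)$ and $u(\alpha,s)$ has a continuous value function.*

*(b) In every variant, for almost every $\psi$, every exact fictitious play converges to the set of Nash equilibria.*

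*If (a) fails, there are a parallelogram $A'$ and an adversary with two actions such that, for every small $\rho$, convergence fails on a non-empty open set of costs.*

The cycle constructed below is of the kind found by Shapley (1964) and Jordan (1993). Neither direction of the proof depends on how ties are broken.

*Proof.* Working in the affine hull of $A$, we can assume that $A$ has non-empty interior. Let $A_s$ be the set of mechanisms to which $s$ is a best reply. These sets are full-dimensional polytopes with disjoint interiors, and they cover $A$.

Suppose (a) holds. The value function equals $v(\cdot,s)+f(s)$ on the interior of $A_s$, and so on all of $A_s$ by continuity. The game with $v+f$ is therefore aligned, and so are its variants, for any cost. The term $f$ changes neither best replies nor equilibria. Lemma 1 and Proposition 1 give (b).

Now suppose (a) fails.

*Step 1: a jump that cannot be removed.* Call $A_s\cap A_{\tilde s}$ a *wall* if it has dimension $d-1$. Its normal is $q_s-q_{\tilde s}\neq0$. Suppose that $p_s-p_{\tilde s}$ were a multiple of this normal at every wall, and consider the vector field equal to $p_s$ on the interior of $A_s$. Its tangential components would have no jump across any wall. By the divergence theorem on each $A_s$, its distributional curl would vanish in the interior of $A$.

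By the Poincaré lemma on a convex set, the field would then be the gradient of a Lipschitz function. This function equals $v(\cdot,s)+f(s)$ on $A_s$ for some constants $f(s)$, which gives (a). So at some wall, the vectors $p=(p_s-p_{\tilde s})/2$ and $q=q_s-q_{\tilde s}$ are linearly independent.

*Step 2: the variant.* Let $\alpha^0$ be in the relative interior of this wall. The wall is a facet of both $A_s$ and $A_{\tilde s}$, so these two sets cover a neighbourhood of $\alpha^0$ in $\mathbb R^d$. The other regions are full-dimensional and closed, so they stay away from $\alpha^0$.

Choose vectors $e_1,e_2$ with
$$q\cdot e_1>0,\qquad q\cdot e_2=0,\qquad p\cdot e_1=0,\qquad p\cdot e_2=\kappa>0 .$$
Take them small enough that
$$A'=\{\alpha^0+x_1e_1+x_2e_2:\ |x_1|,|x_2|\le1\}$$
lies in $A$ and only $s$ and $\tilde s$ are best replies on it. Code these strategies as $y_1=1$ and $y_1=-1$. Put $\eta=1/20$. The adversary chooses $y_2\in\{-1,1\}$, and $w=-y_2(\eta x_1+x_2)$. For mixed strategies that use only $s$ and $\tilde s$, let $y_1$ and $y_2$ denote means.

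Let $\delta_i=\big((1-\rho)(p_s+p_{\tilde s})/2-\psi\big)\cdot e_i$. The principal's marginal payoffs from $x_1$ and $x_2$ are
$$\delta_1-\rho\eta y_2\qquad\text{and}\qquad\delta_2+(1-\rho)\kappa y_1-\rho y_2 .$$
Take any $\rho$ with $\rho<\eta(1-\rho)\kappa$. Take any $\psi$ in the non-empty open set where $|\delta_1|<\rho\eta^2$ and $|\delta_2|<\eta(1-\rho)\kappa-\rho$.

Write $(\xi_1,\xi_2,\xi_3,\xi_4)=(x_1,y_1,x_2,y_2)$, and extend the indices by $\xi_{j+4}=-\xi_j$. The payoffs above imply, for every $j$:
$$\text{if }\xi_j>\eta\text{ in the beliefs, then }\xi_{j+1}=1\text{ in every profile of best replies.}\tag{5}$$
In an equilibrium, $\xi_j>\eta$ would give $\xi_{j+1}=\dots=\xi_{j+4}=1$, and so $\xi_j=-1$. Hence every equilibrium has $|\xi_j|\le\eta$ for all $j$.

*Step 3: the cycle.* Say that beliefs are in *phase $j$* if
$$(\xi_j,\xi_{j+1},\xi_{j+2},\xi_{j+3})\ge\big(\tfrac12,\tfrac13,\tfrac14,-\eta\big).$$
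Suppose an exact fictitious play is in phase $j$ at date $n$. Let $n'$ be the first later date at which $\xi_j\le\eta$. By (5) and induction, coordinates $j+1$, $j+2$ and $j+3$ of the play equal $1$ at dates $n+1,\dots,n'$. The date $n'$ is finite. Otherwise $\xi_{j+3}\to1$, and (5) would give $\xi_j\to-1$.

Let $\gamma=n/n'$. At date $n'$ we have $\eta\ge\xi_j\ge\gamma/2-(1-\gamma)$, so $\gamma\le0.7$. Between $n$ and $n'$, the distance from $1$ of each of $\xi_{j+1}$, $\xi_{j+2}$ and $\xi_{j+3}$ is multiplied by $\gamma$. So at date $n'$,
$$\xi_{j+1}\ge1-0.7\cdot\tfrac23>\tfrac12,\qquad\xi_{j+2}\ge1-0.7\cdot\tfrac34>\tfrac13,\qquad\xi_{j+3}\ge1-0.7\cdot1.05>\tfrac14,$$
and $\xi_{j+4}=-\xi_j\ge-\eta$. This is phase $j+1$.

A play that starts in phase 1 therefore has $\max_j|\xi_j|\ge1/2$ at infinitely many dates. It does not converge to the set of equilibria, so (b) fails. ∎

## 4 Games with private information and evidence

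I give two examples from the literature on the value of commitment. In both, fictitious play takes place in the normal form, so each player observes the other's past strategies.

**Example 1.** The agent privately learns a type $\theta$, drawn from a finite set with full-support prior $\mu$. He then interacts with the principal through any finite protocol. Let $A$ be her set of mixed strategies, and let $u_\theta(\alpha,s_\theta)$ be the expected payoff of type $\theta$ from the plan $s_\theta$. Suppose preferences are semi-aligned, as in Ben-Porath et al. (2023): the principal's payoff is $\nu(\theta)u_\theta$, where $\nu(\theta)$ can have either sign. The persuasion games of Glazer and Rubinstein (2004, 2006) have this form, up to constants.

The game is aligned, with
$$V(\alpha)=\sum_\theta\mu(\theta)\nu(\theta)\max_{s_\theta}u_\theta(\alpha,s_\theta).$$
So for generic costs, fictitious play converges to the set of equilibria under any tie-breaking rule. The stable mechanisms are exactly the locally optimal ones, net of the cost.

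This class is large. Every continuous piecewise affine function on a polytope is a difference of two convex ones. It is therefore the value function of a game with two types, one with $\nu>0$ and one with $\nu<0$.

**Example 2.** Consider an evidence game as in Hart et al. (2017). Types form a finite set $\Theta$, with full-support prior $\mu$. Type $\theta$ can send any message in $M(\theta)\subseteq\Theta$. We have $\theta\in M(\theta)$, and $m\in M(\theta)$ implies $M(m)\subseteq M(\theta)$. A mechanism $\alpha\in[0,1]^\Theta$ assigns a reward to each message, and the agent maximises his reward.

The principal's payoff from giving reward $r$ to type $\theta$ is $h_\theta(r)$. Assume that $h_\theta$ is strictly concave and differentiable on $[0,2]$, with $|h_\theta'|\le L$. Her commitment payoff is
$$V^*=\max\Big\{\sum_\theta\mu(\theta)h_\theta(r_\theta):\ r\in[0,1]^\Theta,\ \ r_\theta\ge r_m\text{ whenever }m\in M(\theta)\Big\}.$$

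For $\beta\in(0,1)$, define the game with **bias** $\beta$ as follows. Each type is forced to send $m=\theta$ with probability $\beta$, and sending $m=\theta$ raises the reward by $\beta$. This follows the truth-leaning perturbation of Hart et al. (2017), except that here the bonus also enters the principal's payoff. When type $\theta$ sends $m$, she gets $h_\theta(\alpha_m+\beta\mathbf 1_{m=\theta})$.

**Proposition 4.** *In the evidence game with bias $\beta$, from any initial beliefs and under any tie-breaking rule, the mechanisms $a_n$ chosen along a fictitious play converge. The principal's payoff per period converges to a limit that is at least $V^*-L\beta$.*

The bound on equilibrium payoffs in the proof adapts the argument of Hart et al. (2017).

*Proof.* All best replies give each type the same reward, so the game is aligned. It is strictly concave because the forced reports give every message positive probability. By Proposition 1, $a_n$ converges, and the payoff per period converges to that of an equilibrium $(\alpha,\sigma)$.

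Let $\lambda(\theta,m)$ be the probability of type $\theta$ and message $m$ in this equilibrium. Put $D_{\theta m}=h_\theta'(\alpha_m+\beta\mathbf 1_{m=\theta})$.

Suppose $\lambda(\theta,m)>0$ with $m\ne\theta$. Then $\alpha_m\ge\alpha_\theta+\beta$. Any other type that can send $\theta$ can also send $m$ and strictly prefers it. So only type $\theta$ sends the message $\theta$, and $\alpha_\theta$ maximises $h_\theta(\cdot+\beta)$ on $[0,1]$. Since $\alpha_\theta<1$, we get $h'_\theta(\alpha_\theta+\beta)\le0$. By concavity, $D_{\theta m}\le0$.

Let $r$ attain $V^*$. By the previous paragraph, $D_{\theta m}(r_\theta-r_m)\le0$ whenever $\lambda(\theta,m)>0$. Using concavity again,
$$V^*-v(\alpha,\sigma)\le\sum_{\theta,m}\lambda(\theta,m)D_{\theta m}\big(r_\theta-\alpha_m-\beta\mathbf 1_{m=\theta}\big)\le\sum_{\theta,m}\lambda(\theta,m)D_{\theta m}(r_m-\alpha_m)+L\beta .$$
The last sum is the derivative of $v(\cdot,\sigma)$ at $\alpha$ in the feasible direction $r-\alpha$. It is non-positive because $\alpha$ is a best reply. ∎

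## References

Ben-Porath, E., Dekel, E. and Lipman, B. L. (2019), 'Mechanisms with evidence: Commitment and robustness', *Econometrica* 87(2), 529–566.

Ben-Porath, E., Dekel, E. and Lipman, B. L. (2023), 'Mechanism design for acquisition of/stochastic evidence', working paper.

Benaïm, M., Hofbauer, J. and Sorin, S. (2005), 'Stochastic approximations and differential inclusions', *SIAM Journal on Control and Optimization* 44(1), 328–348.

Berger, U. (2005), 'Fictitious play in 2×n games', *Journal of Economic Theory* 120(2), 139–154.

Berger, U. (2007), 'Two more classes of games with the continuous-time fictitious play property', *Games and Economic Behavior* 60(2), 247–261.

Bolte, J. and Pauwels, E. (2021), 'Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning', *Mathematical Programming* 188, 19–51.

Brown, G. W. (1951), 'Iterative solution of games by fictitious play', in T. C. Koopmans, ed., *Activity Analysis of Production and Allocation*, Wiley.

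Chen, Y., Deng, X., Li, C., Mguni, D., Wang, J., Yan, X. and Yang, Y. (2022), 'On the convergence of fictitious play: A decomposition approach', *Proceedings of IJCAI*, arXiv:2205.01469.

Glazer, J. and Rubinstein, A. (2004), 'On optimal rules of persuasion', *Econometrica* 72(6), 1715–1736.

Glazer, J. and Rubinstein, A. (2006), 'A study in the pragmatics of persuasion: A game theoretical approach', *Theoretical Economics* 1(4), 395–410.

Hancart, N. (2025), 'The (no) value of commitment', arXiv:2510.07994.

Harris, C. (1998), 'On the rate of convergence of continuous-time fictitious play', *Games and Economic Behavior* 22(2), 238–259.

Hart, S., Kremer, I. and Perry, M. (2017), 'Evidence games: Truth and commitment', *American Economic Review* 107(3), 690–713.

Hofbauer, J. and Sorin, S. (2006), 'Best response dynamics for continuous zero-sum games', *Discrete and Continuous Dynamical Systems B* 6(1), 215–224.

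Jordan, J. S. (1993), 'Three problems in learning mixed-strategy Nash equilibria', *Games and Economic Behavior* 5(3), 368–386.

Leslie, D. S. and Collins, E. J. (2006), 'Generalised weakened fictitious play', *Games and Economic Behavior* 56(2), 285–298.

Lipnowski, E. (2020), 'Equivalence of cheap talk and Bayesian persuasion in a finite continuous model', working paper.

McGehee, R. (1974), 'Triple collision in the collinear three-body problem', *Inventiones Mathematicae* 27, 191–227.

Monderer, D., Samet, D. and Sela, A. (1997), 'Belief affirming in learning processes', *Journal of Economic Theory* 73(2), 438–452.

Monderer, D. and Sela, A. (1996), 'A 2×2 game without the fictitious play property', *Games and Economic Behavior* 14(1), 144–148.

Monderer, D. and Shapley, L. S. (1996), 'Fictitious play property for games with identical interests', *Journal of Economic Theory* 68(1), 258–265.

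Robinson, J. (1951), 'An iterative method of solving a game', *Annals of Mathematics* 54(2), 296–301.

Shapley, L. S. (1964), 'Some topics in two-person games', in *Advances in Game Theory*, Princeton University Press, 1–28.

Sher, I. (2011), 'Credibility and determinism in a game of persuasion', *Games and Economic Behavior* 71(2), 409–419.
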